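\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MaxNorm}{\texttt{MaxNorm}}
\newcommand{\TopUp}{\texttt{TopUp}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Bilinear Maximization on Ellipsoids:\\ A Short Proof of Correctness for \MaxNorm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the largest value of $x^\top\theta$ when $x$ ranges over a centered ellipsoid and $\theta$ over an arbitrary ellipsoid, a problem that LinUCB faces in every round. Zhang, Hadiji and Combes showed that their bisection algorithm \MaxNorm{} solves it up to any additive error $\eps$. We derive their theorem from two elementary inequalities. The proof uses no optimality conditions, no derivatives and no optimal multiplier. The same two inequalities show that the algorithm can do without clipping its input: on every instance, $J$ bisection steps and the update of one coordinate give a feasible pair whose value is at least $\sqrt{1-2^{-J}}$ times the optimum.
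\end{abstract}

\section{Introduction}

\subsection{Optimism in Linear Bandits}

In a linear bandit, playing an action $x\in\cX\subset\R^d$ returns a noisy reward with mean $x^\top\zeta$, where $\zeta$ is hidden from the learner. LinUCB and its relatives \cite{dani,abbasi} summarize past observations by an ellipsoid $\Theta$ of plausible values of $\zeta$. They then play the action that earns the most under the most favorable of these values. Each round therefore requires the solution of a non-convex optimization problem.

\subsection{Bilinear Maximization over Two Ellipsoids}

Let $A,W\in\R^{d\times d}$ be symmetric positive definite and let $c\in\R^d$. Set $\cX=\{x:\|x\|_A\le1\}$ and $\Theta=\{\theta:\|\theta-c\|_W\le1\}$, where $\|z\|_A^2=z^\top Az$. The problem is to find a pair that nearly attains
\begin{equation}\tag{$P_B$}
V=\max_{(x,\theta)\in\cX\times\Theta}x^\top\theta .
\end{equation}
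The main theorem of Zhang, Hadiji and Combes \cite[Theorem 1]{zhc} says that their algorithm \MaxNorm{} returns a pair with $\hat x^\top\hat\theta\ge V-\eps$. The cost is one diagonalization followed by logarithmically many steps of cost $O(d)$.

Their proof changes variables and passes to a problem with a perturbed center. It then restricts the signs of the maximizer, applies the KKT conditions, and identifies the optimal multiplier as the unique root of an equation. Finally, it bounds the derivative of the candidate solution with respect to the multiplier.

\subsection{Our Contributions}

\begin{enumerate}
\item We give a short proof of this theorem, for the same algorithm and the same running time (Theorem~\ref{thm:main}). We keep the change of variables of \cite{zhc} and replace the other steps by two inequalities (Proposition~\ref{prop:gap}). The first bounds the error by the unused part of the constraint. The second bounds this unused part by the length of the bisection interval. The error we obtain is $\eps/2$ instead of $\eps$, which leaves room to make the output exactly feasible.
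\item As a by-product, we analyze a variant, \TopUp{}, that does not perturb the center (Theorem~\ref{thm:topup}). Its relative error after $J$ steps is at most $2^{-J}$, whatever $A$, $W$, $c$ and $d$ are.
\end{enumerate}
The proofs do not rely on any cited result. We do not revisit the hardness results or the interior-point method of \cite{zhc}.

\subsection{Related Work}

\textbf{Optimistic actions on a ball}\quad
Dani, Hayes and Kakade \cite{dani} mention that the optimistic action can be computed in polynomial time when $\cX$ is a ball. Zhang, Yang, Jin and Zhou \cite{onebit} explain this by reducing to norm maximization and invoking strong duality with a semidefinite program. \MaxNorm{} and its complexity bound are due to \cite{zhc}.

\medskip\noindent
\textbf{The trust-region subproblem}\quad
Maximizing a norm over an ellipsoid is an instance of the trust-region subproblem, and the equation that \MaxNorm{} solves is the classical secular equation \cite{fg,gay,ms}. The work closest to ours is that of Mor\'e and Sorensen \cite{ms}, from which we take two ideas. Our first inequality is their Lagrangian certificate of near-optimality, that is, weak duality. The last step of \TopUp{} is their move to the boundary along an extreme eigenvector. Their method has two stopping tests, one of them designed for the ``hard case'', in which the multiplier is at the edge of its admissible range.

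Polynomial bounds for searching over the multiplier were proved by Vavasis and Zippel \cite{vz} and by Ye \cite{ye}, who reaches a doubly logarithmic dependence on $1/\eps$ by adding Newton steps. The hard case can also be avoided through convex relaxation \cite{bt,hk,hnkk}. This requires a tightness or rounding argument as well as a convex solver, and the bounds of \cite{hk,hnkk}, which are meant for sparse matrices, grow like $\eps^{-1/2}$.

\medskip\noindent
\textbf{Comparing two multipliers}\quad
A certificate does not by itself say how many bisection steps are needed. Our simplification lies in this part of the argument, where we compare the candidates at the two ends of the interval coordinate by coordinate. Monotonicity properties of this kind are familiar for resolvents, for example in the line search of Monteiro and Svaiter \cite{msv}. We have not seen them used to bound the trust-region optimality gap by twice the length of the interval, as we do in \eqref{eq:topup}. This is what removes the root, the derivative estimate and the separate treatment of the hard case.

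\medskip
Section~\ref{sec:model} proves the two inequalities. Section~\ref{sec:maxnorm} applies them to \MaxNorm{} and Section~\ref{sec:topup} to \TopUp{}. Section~\ref{sec:future} lists open questions. The appendix explains two details of the statement in \cite{zhc}, and no proof depends on it.

\medskip\noindent
\textbf{Notation}\quad
We write $\|\cdot\|$ for the Euclidean norm and set $\sign(0)=1$. As in \cite{zhc}, arithmetic is exact, and a symmetric eigendecomposition is charged time $O(d^3)$ and memory $O(d^2)$.

\section{Model and Two Inequalities}\label{sec:model}

We first rewrite $P_B$ as the search for the point of an ellipsoid that is farthest from the origin. We then bound $V$ in terms of an arbitrary bisection interval.

\subsection{Diagonal Formulation}

Write $A^{1/2}WA^{1/2}=U^\top\Lambda U$ with $U$ orthogonal, $\Lambda=\diag(\lambda_1,\dots,\lambda_d)$ and $\lambda_1\ge\dots\ge\lambda_d>0$. Put $b=UA^{-1/2}c$ and $a_i=1/\lambda_i$, so that $a_d$ is the largest of the $a_i$. For $\phi,\psi\in\R^d$ with $\phi\ne0$, let
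\[
x(\phi)=A^{-1/2}U^\top\phi/\|\phi\|,\qquad \theta(\psi)=A^{1/2}U^\top\psi .
\]

\begin{proposition}\label{prop:diag}
We have $x(\phi)\in\cX$ and $x(\phi)^\top\theta(\psi)=\phi^\top\psi/\|\phi\|$. Moreover, $\theta(b+z)\in\Theta$ if and only if $\|z\|_\Lambda\le1$, and
\[
V=\max\{\|b+z\|:\|z\|_\Lambda\le1\}.
\]
\end{proposition}

\begin{proof}
The substitution $x=A^{-1/2}U^\top u$, $\theta=\theta(b+z)$ is bijective and gives $\|x\|_A=\|u\|$, $\|\theta-c\|_W=\|z\|_\Lambda$ and $x^\top\theta=u^\top(b+z)$. The maximum of the last expression over $\|u\|\le1$ is $\|b+z\|$.
\end{proof}

\subsection{Brackets}

Fix $\beta\in\R^d$ with $|\beta_i|\ge|b_i|$ for all $i$. It will be either $b$ or a clipped version of $b$. For $\mu>a_d$, define
\[
w_i(\mu)=\frac{a_i\beta_i}{\mu-a_i},\qquad
\phi_i(\mu)=\beta_i+w_i(\mu)=\frac{\mu\beta_i}{\mu-a_i},\qquad
G(\mu)=\|w(\mu)\|_\Lambda^2=\sum_{i=1}^d\frac{a_i\beta_i^2}{(\mu-a_i)^2}.
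\]

\begin{definition}
An interval $[\ell,r]$ with $a_d\le\ell\le r$ and $r>a_d$ is a \emph{bracket} if $G(r)\le1$, and either $\ell=a_d$ or $G(\ell)\ge1$. A \emph{bisection step} computes $\mu=(\ell+r)/2$, then sets $r\leftarrow\mu$ if $G(\mu)\le1$ and $\ell\leftarrow\mu$ otherwise.
\end{definition}

By construction, a bisection step turns a bracket into a bracket of half the length. The next proposition is the core of the paper.

\begin{proposition}\label{prop:gap}
Let $[\ell,r]$ be a bracket, and let $s=1-G(r)\ge0$ be its slack. Then
\begin{align}
V^2&\le\|\phi(r)\|^2+rs,\label{eq:dual}\\
(r-a_d)\,s&\le2(r-\ell).\label{eq:slack}
\end{align}
\end{proposition}

\begin{proof}
\underline{Step 1: The slack bounds the error.}
Let $\|z\|_\Lambda\le1$, that is, $\sum_iz_i^2/a_i\le1$. Since $(r-a_i)+a_i=r$, the Cauchy--Schwarz inequality gives $(b_i+z_i)^2\le r\big(\frac{b_i^2}{r-a_i}+\frac{z_i^2}{a_i}\big)$. Summing over $i$ and using $b_i^2\le\beta_i^2$, we get
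\[
\|b+z\|^2\le r+\sum_{i=1}^d\frac{r\beta_i^2}{r-a_i}
=r+\sum_{i=1}^d\frac{r^2\beta_i^2-ra_i\beta_i^2}{(r-a_i)^2}
=r+\|\phi(r)\|^2-rG(r).
\]
By Proposition~\ref{prop:diag}, this proves \eqref{eq:dual}.

\smallskip\noindent
\underline{Step 2: The length bounds the slack.}
Let $\delta=(r-\ell)/(r-a_d)\in[0,1]$, so that \eqref{eq:slack} reads $s\le2\delta$. If $\ell=a_d$, then $s\le1=\delta$. Otherwise, for every $i$,
\[
|w_i(r)|=\Big(1-\frac{r-\ell}{r-a_i}\Big)|w_i(\ell)|\ge(1-\delta)\,|w_i(\ell)|,
\]
and hence $1-s=G(r)\ge(1-\delta)^2G(\ell)\ge1-2\delta$.
\end{proof}

\section{The \MaxNorm{} Algorithm}\label{sec:maxnorm}

\subsection{Description and Cost}

Algorithm~\ref{alg:maxnorm} is the algorithm of \cite{zhc}, written with $a_i$ for $1/\lambda_i$ and $\beta$ for their $b_+$. The number of steps is the one used in their proof and in their Remark~1. Their pseudocode omits a factor $\lambda_d^{-1}$ inside the logarithm, which the appendix shows to be a misprint.

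\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$A$, $W$, $c$ and an accuracy $\eps>0$}
Compute $U$, $\Lambda$, $b$, and set $\beta_i=\sign(b_i)\max\big(|b_i|,\eps/(2\sqrt d)\big)$ for all $i$\;
Set $[\ell,r]=[m,M]$, where $m=a_d+\sqrt{a_d}\,|\beta_d|$ and $M=a_d+a_d\|\beta\|_\Lambda$\;
Let $J\ge0$ be the least integer such that $2^J\ge 2(M-m)\|\Lambda\beta\|/(\eps\lambda_d\beta_d^2)$\;
Perform $J$ bisection steps, then set $\hat\phi=\phi(r)$\;
\KwOut{$\hat x=x(\hat\phi)$ and $\hat\theta=\theta(\hat\phi)$}
\caption{\MaxNorm{} \cite{zhc}}\label{alg:maxnorm}
\end{algorithm}

\begin{remark}[Running time]
The algorithm uses time $O(d^3+dJ)$ and memory $O(d^2)$. We have $M-m\le\sqrt{\lambda_1}\|\beta\|/\lambda_d$, $\|\Lambda\beta\|\le\lambda_1\|\beta\|$, $\|\beta\|\le\|b\|+\eps$ and $\beta_d^2\ge\eps^2/(4d)$. Therefore
\[
J\le1+\log_2\big(1+8d\,\lambda_1^{3/2}\lambda_d^{-2}(\|b\|+\eps)^2\eps^{-3}\big).
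\]
For $\eps\le1$, this gives the time $O\big(d^3+d\log(d\,\pi(\|b\|,1/\lambda_d,\lambda_1)/\eps)\big)$ announced in \cite{zhc}, where $\pi$ is a polynomial.
\end{remark}

\subsection{Correctness}

The first assertion below implies \cite[Theorem 1]{zhc}. We add the second because clipping moves the center, so that $\hat\theta$ can lie slightly outside $\Theta$.

\begin{theorem}[Correctness of \MaxNorm]\label{thm:main}
The output of \MaxNorm{} satisfies $\hat x\in\cX$ and $\hat x^\top\hat\theta\ge V-\eps/2$. Moreover, $\tilde\theta=\theta(b+w(r))$ belongs to $\Theta$ and satisfies $\hat x^\top\tilde\theta\ge V-\eps$.
\end{theorem}

\begin{proof}
\underline{Step 1: The bracket.}
We have $a_d<m\le M$, because $0<|\beta_d|\le\sqrt{a_d}\|\beta\|_\Lambda$. The last term of $G(m)$ equals $1$, so $G(m)\ge1$. Also $|w_i(M)|\le a_d|\beta_i|/(M-a_d)=|\beta_i|/\|\beta\|_\Lambda$, so $G(M)\le1$. Thus $[m,M]$ is a bracket, and so is the final interval $[\ell,r]$. Since $\|\Lambda\beta\|\ge\lambda_d|\beta_d|$, the choice of $J$ gives $r-\ell=2^{-J}(M-m)\le\eps|\beta_d|/2$.

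\smallskip\noindent
\underline{Step 2: The value.}
By \eqref{eq:dual} and \eqref{eq:slack},
\[
V^2\le\|\hat\phi\|^2+\frac{2r(r-\ell)}{r-a_d}
\le\|\hat\phi\|^2+\eps\,\frac{r|\beta_d|}{r-a_d}
=\|\hat\phi\|^2+\eps|\hat\phi_d|
\le\big(\|\hat\phi\|+\eps/2\big)^2 .
\]
As $\hat\phi_d\neq0$, Proposition~\ref{prop:diag} gives $\hat x\in\cX$ and $\hat x^\top\hat\theta=\|\hat\phi\|\ge V-\eps/2$.

\smallskip\noindent
\underline{Step 3: Feasibility.}
We have $\tilde\theta\in\Theta$ because $G(r)\le1$. Since $b+w(r)=\hat\phi-(\beta-b)$ and $\|\beta-b\|\le\eps/2$, Proposition~\ref{prop:diag} gives $\hat x^\top\tilde\theta\ge\|\hat\phi\|-\eps/2\ge V-\eps$.
\end{proof}

\section{The \TopUp{} Algorithm}\label{sec:topup}

\subsection{Description and Cost}

Proposition~\ref{prop:gap} holds even when $G(\mu)=1$ has no solution, so it applies directly to $\beta=b$. Spending the slack on the longest axis of the ellipsoid then gains at least $a_ds$ in squared norm. The error $rs$ in \eqref{eq:dual} drops to $(r-a_d)s$, which is exactly the quantity bounded in \eqref{eq:slack}. This leads to Algorithm~\ref{alg:topup}, which also uses time $O(d^3+dJ)$ and memory $O(d^2)$.

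\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$A$, $W$, $c$ and an integer $J\ge1$}
Compute $U$, $\Lambda$, $b$, and set $\beta=b$, $\ell=a_d$ and $r=a_d+(\|b\|^2+a_d)/2$\;
Perform $J$ bisection steps, then set $s=1-G(r)$\;
Set $\hat w_i=w_i(r)$ for $i<d$, set $\hat w_d=\sign(b_d)\sqrt{w_d(r)^2+a_ds}$, and let $\hat\phi=b+\hat w$\;
\KwOut{$\hat x=x(\hat\phi)$ and $\hat\theta=\theta(\hat\phi)$}
\caption{\TopUp}\label{alg:topup}
\end{algorithm}

\subsection{Correctness}

\begin{theorem}[Correctness of \TopUp]\label{thm:topup}
The output of \TopUp{} lies in $\cX\times\Theta$ and satisfies
\[
\hat x^\top\hat\theta\ge\sqrt{1-2^{-J}}\;V .
\]
In particular, $\hat x^\top\hat\theta\ge V-\eps$ whenever $J\ge\log_2\big((\|b\|+\lambda_d^{-1/2})/\eps\big)$.
\end{theorem}

\begin{proof}
Initially $r-a_d\ge\sqrt{a_d}\|b\|$, so $G(r)\le a_d\|b\|^2/(r-a_d)^2\le1$ and we start from a bracket. Taking $z=(0,\dots,0,\sign(b_d)\sqrt{a_d})$ in Proposition~\ref{prop:diag} shows that $V^2\ge\|b\|^2+a_d$. The final bracket therefore satisfies $2(r-\ell)\le2^{-J}V^2$.

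By construction, $\|\hat w\|_\Lambda^2=G(r)+s=1$. Since $\hat w_d^2=w_d(r)^2+a_ds$ and $b_d\hat w_d\ge b_dw_d(r)$, we also have $\|\hat\phi\|^2\ge\|\phi(r)\|^2+a_ds$. Hence \eqref{eq:dual} and \eqref{eq:slack} give
\begin{equation}\label{eq:topup}
V^2-\|\hat\phi\|^2\le(r-a_d)s\le2(r-\ell)\le2^{-J}V^2 .
\end{equation}
In particular $\hat\phi\ne0$, and the first claim follows from Proposition~\ref{prop:diag}. The second follows from $\sqrt{1-2^{-J}}\ge1-2^{-J}$ and $V\le\|b\|+\sqrt{a_d}$.
\end{proof}

\section{Future Work}\label{sec:future}

Two questions remain: i) how Theorem~\ref{thm:topup} degrades with finite precision and an approximate eigendecomposition, and ii) whether an analogue of \eqref{eq:slack} gives an instance-independent number of steps when $\cX$ is an $\ell_p$ ball with $p>2$ and $W$ is diagonal, a case that \cite{zhc} reduces to a convex program.

\begin{thebibliography}{99}

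\bibitem{abbasi}
Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits.
In \emph{Advances in Neural Information Processing Systems 24}, 2011.

\bibitem{bt}
A.~Ben-Tal and M.~Teboulle.
Hidden convexity in some nonconvex quadratically constrained quadratic programming.
\emph{Mathematical Programming} 72:51--63, 1996.

\bibitem{dani}
V.~Dani, T.~P. Hayes and S.~M. Kakade.
Stochastic linear optimization under bandit feedback.
In \emph{Conference on Learning Theory}, 2008.

\bibitem{fg}
G.~E. Forsythe and G.~H. Golub.
On the stationary values of a second-degree polynomial on the unit sphere.
\emph{Journal of the Society for Industrial and Applied Mathematics} 13:1050--1068, 1965.

\bibitem{gay}
D.~M. Gay.
Computing optimal locally constrained steps.
\emph{SIAM Journal on Scientific and Statistical Computing} 2:186--197, 1981.

\bibitem{hk}
E.~Hazan and T.~Koren.
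A linear-time algorithm for trust region problems.
\emph{Mathematical Programming} 158:363--381, 2016. arXiv:1401.6757.

\bibitem{hnkk}
N.~Ho-Nguyen and F.~K{\i}l{\i}n\c{c}-Karzan.
A second-order cone based approach for solving the trust-region subproblem and its variants.
\emph{SIAM Journal on Optimization} 27:1485--1512, 2017. arXiv:1603.03366.

\bibitem{msv}
R.~D.~C. Monteiro and B.~F. Svaiter.
Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems.
\emph{SIAM Journal on Optimization} 22:914--935, 2012.

\bibitem{ms}
J.~J. Mor\'e and D.~C. Sorensen.
Computing a trust region step.
\emph{SIAM Journal on Scientific and Statistical Computing} 4:553--572, 1983.

\bibitem{vz}
S.~A. Vavasis and R.~Zippel.
Proving polynomial-time for sphere-constrained quadratic programming.
Technical report, Department of Computer Science, Cornell University, 1990.

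\bibitem{ye}
Y.~Ye.
A new complexity result on minimization of a quadratic function with a sphere constraint.
In \emph{Recent Advances in Global Optimization}, Princeton University Press, 1992.

\bibitem{onebit}
L.~Zhang, T.~Yang, R.~Jin and Z.-H. Zhou.
Online stochastic linear optimization under one-bit feedback.
arXiv:1509.07728, 2015.

\bibitem{zhc}
R.~Zhang, H.~Hadiji and R.~Combes.
Tractable instances of bilinear maximization: implementing LinUCB on ellipsoids.
arXiv:2511.07504, 2025.

\end{thebibliography}

\appendix

\section{Two Small Examples}

These examples explain how we read the statement of \cite[Theorem 1]{zhc}.

\subsection{The Number of Bisection Steps}

The pseudocode in \cite{zhc} defines $J$ with $\lambda_d(M-m)$, whereas the proof and Remark~1 of that paper use $M-m$. The theorem is false with the former. Take
\[
A=U=I_2,\qquad W=\diag(1/25,\,1/100),\qquad c=(20,30),\qquad \eps=1 .
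\]
Then $\beta=c$, $m=400$ and $M=600$. The pseudocode gives $J=\log_2(4\sqrt{73}/90)<0$, so no step is performed, and the value returned is $\|\phi(M)\|=\|(480/23,\,36)\|<42$. However, $(20,40)\in\Theta$, so $V>44$. This is why Algorithm~\ref{alg:maxnorm} uses $M-m$.

\subsection{Feasibility of the Output}

Take $d=1$, $A=W=U=1$ and $0<c<\eps/2$. Then $\beta=\eps/2$ and $m=M=1+\eps/2$, so \MaxNorm{} returns $\hat\theta=1+\eps/2$, which is outside $\Theta=[c-1,c+1]$. The guarantee of \cite{zhc} is thus a statement about the value $\hat x^\top\hat\theta$. The pair $(\hat x,\tilde\theta)$ of Theorem~\ref{thm:main} has the same action, is feasible, and meets the same bound $V-\eps$.

\end{document}
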